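# First-Order Rewritability in Temporal DL-Lite: Positive Queries over Horn Ontologies and Atomic Queries with Krom Role Inclusions

Claude

*Autonomous unpublished manuscript*

## Abstract

Artale et al. (2022) showed that tree-shaped positive instance queries mediated by Horn *DL-Lite*/*LTL* ontologies over $(\mathbb Z,<)$ are rewritable into FO(<), FO(<,≡) or FO(RPR), depending on the fragment. We extend their theorem to all positive two-sorted first-order queries under the open-world semantics, with both quantifiers over objects and over time.

For every Horn ontology whose role inclusions have non-empty left-hand sides, all such queries are FO(RPR)-rewritable, and they are FO(<,≡)-rewritable whenever the atomic queries are. The same transfer holds for FO(<) if the queries are rooted. For unrooted queries it fails, and we find the exact additional condition. The least of the three languages that suffices for a given ontology of this kind is computable.

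We also settle the open cases of atomic queries with Krom role inclusions. With box operators, answering a fixed query can be undecidable. With next-time operators only, it is coNP-complete for data complexity, and FO(<,≡)-rewritings exist if the concept inclusions are Krom too.

## 1. Introduction

In ontology-based data access, a query $\varphi$ is posed together with an ontology $\mathcal O$, and its answers are the tuples that satisfy $\varphi$ in all models of $\mathcal O$ and the data. The *DL-Lite* logics (Calvanese et al., 2007) ensure that such an ontology-mediated query (OMQ) with a conjunctive $\varphi$ can be rewritten into a first-order query over the data alone.

For timestamped data, Artale et al. (2022) introduced the logics $\textit{DL-Lite}^{o}_{c/r}$. Here $c$ and $r$ give the clausal form of the concept and role inclusions, and $o$ lists the temporal operators. They considered three target languages: FO(<), its extension FO(<,≡) with congruences, and FO(RPR), which has relational primitive recursion. Their main theorem classifies the Horn fragments by the language needed for *positive instance queries*. These queries are tree-shaped in the object dimension.

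Many natural queries do not have this shape. In a hospital database, one may ask for the patients who shared a ward at every moment of some period, or for the moments after which somebody is always on duty:
$$\forall s\,\big(t<s<t'\to\exists z\,(\mathsf{inWard}(x,z,s)\wedge \mathsf{inWard}(y,z,s))\big),\qquad \forall s\,\big(t<s\to\exists x\,\mathsf{OnDuty}(x,s)\big).$$
Artale et al. leave open whether their results extend even to two-sorted conjunctive queries.

We treat all *positive* queries, which are built using $\wedge$, $\vee$, $\exists$ and $\forall$ over both sorts. A positive query is *rooted* if its object quantifiers are existential and follow a role from another variable. Positive instance queries and the first query above are rooted, while the second is not. Throughout, a *Horn ontology* is a $\textit{DL-Lite}^{\Box\bigcirc}_{horn}$ ontology whose role inclusions have non-empty left-hand sides. Remark 16 discusses this convention.

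**Theorem A.** *Let $\mathcal O$ be a Horn ontology and $\mathcal L$ one of the three target languages. If all atomic OMQs with ontology $\mathcal O$ are $\mathcal L$-rewritable, then so are all rooted ones and, for $\mathcal L\neq\mathrm{FO}(<)$, all positive ones. All positive OMQs with ontology $\mathcal O$ are* FO(<)*-rewritable iff the atomic ones and those of the form $(\mathcal O,\exists x\exists y\,P(x,y,t))$ are.*

**Theorem B.** *OMQs with Horn ontologies in the following fragments are rewritable as shown. No entry can be replaced by a smaller one of the three languages.*

| fragment | rooted queries | all positive queries |
|---|---|---|
| $\Box$: core/core, core/horn⁺, horn⁺/horn⁺ | FO(<) | FO(<) |
| $\Box$: horn/core, horn/horn⁺ | FO(<) | FO(<,≡) |
| $\Box$: core/horn; $\ \Box\bigcirc$: core/core | FO(<,≡) | FO(<,≡) |
| $\Box\bigcirc$: horn/horn | FO(RPR) | FO(RPR) |

Restricted to instance queries, the middle column is the main theorem of Artale et al. (2022, Theorem 41). By the last column, their data complexity bounds, AC⁰ in the first three rows and NC¹ in the fourth, hold for all positive queries. The syntactic conditions can also be replaced by an exact test.

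**Theorem C.** *Given a Horn ontology, one can compute the least of the three languages into which all positive OMQs with this ontology are rewritable. The same holds for rooted OMQs.*

Outside the Horn fragments, instance queries are already coNP-hard, so the relevant question concerns atomic queries. Artale et al. leave it open for Krom role inclusions. For Boolean role inclusions with boxes, they give only a coNP lower bound.

**Theorem D.** *There are atomic $\textit{DL-Lite}^{\Box}_{core/krom}$ and $\textit{DL-Lite}^{\Box}_{core/g\text{-}bool}$ OMQs whose answering is undecidable. All atomic $\textit{DL-Lite}^{\bigcirc}_{krom}$ OMQs are* FO(<,≡)*-rewritable. Answering atomic $\textit{DL-Lite}^{\bigcirc}_{horn/krom}$ and $\textit{DL-Lite}^{\bigcirc}_{bool/krom}$ OMQs is coNP-complete for data complexity.*

Sections 2 and 3 give the definitions and tools. Sections 4 and 5 prove Theorem D. Independently of them, Section 6 proves Theorems A and B, and Section 7 proves Theorem C.

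### 1.1 Related Work

From Artale et al. (2022) we take the logics, the canonical models and their periodicity, and the rewritability of atomic queries with Horn role inclusions. These results build on the one-dimensional theory of Artale et al. (2021). We do not use their theorem on instance queries.

The closest result on conjunctive queries is due to Artale et al. (2013), who rewrite them into unions of conjunctive queries with $<$ for the logic *TQL*. After normalisation, *TQL* lies in the horn⁺/horn⁺ fragment above, and our proof of Theorem 15 adapts their monotonicity lemmas. Borgwardt and Thost (2020) study temporal combinations of conjunctive queries over ontologies without temporal operators. Negated data atoms cannot be added to our queries, since they cause undecidability even without time (Gutiérrez-Basulto et al., 2015; Marcinkowski & Ostropolski-Nalewaja, 2026).

Rewritability for a whole ontology has been studied for atemporal Horn logics (Bienvenu et al., 2013), and rewritability of individual *LTL* OMQs by Kurucz et al. (2023). Our proof of Theorem A combines three classical ideas: fresh constants for universal quantifiers, locality in the style of Hanf (see Libkin, 2004), and the decomposition method of Feferman and Vaught (1959).

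Kontchakov et al. (2020) and Artale et al. (2022) determined the combined complexity of consistency for $\textit{DL-Lite}^{\bigcirc}_{bool/krom}$ by a reduction to one-variable temporal logic. Lemma 5 is a variant of that reduction. The use of periodic distances between facts in Theorem 7 follows the treatment of Krom *LTL* by Artale et al. (2021). An earlier undecidability result with boxes and temporalised roles uses functionality and Boolean concept inclusions (Artale et al., 2014). Theorem 3 needs neither.

## 2. Temporal DL-Lite Logics

A *role* $S$ is a role name $P$ or its inverse $P^-$. A *basic concept* $B$ is a concept name $A$ or $\exists S$. A *concept inclusion* (CI) or *role inclusion* (RI) has the form
$$\vartheta_1\sqcap\dots\sqcap\vartheta_k\sqsubseteq\vartheta_{k+1}\sqcup\dots\sqcup\vartheta_{k+m},$$
where the $\vartheta_i$ are basic concepts or, respectively, roles, each prefixed by a possibly empty string of $\Box_F,\Box_P,\bigcirc_F,\bigcirc_P$. The empty sides are written $\top$ and $\bot$. The inclusion is

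- *horn* if $m\le1$, and *definite* if $m=1$;
- *horn⁺* if it is horn and has no temporal operators on the left;
- *krom* if $k+m\le2$, and *core* if it is both horn and krom;
- *g-bool* if $k\ge1$, and *bool* in any case.

A $\textit{DL-Lite}^o_{c/r}$ *ontology* is a finite set of CIs of type $c$ and RIs of type $r$ that use only the operators in $o$. We write one subscript if $c=r$. The RIs are assumed to be closed under inverting all their roles.

An *interpretation* $\mathcal I$ has a non-empty domain and interprets the concept and role names at every $n\in\mathbb Z$. Individual names are rigid, and distinct names may denote the same element. The boxes are strict: $\Box_F\vartheta$ holds at $n$ if $\vartheta$ holds at all $n'>n$, and $\Box_P$ is symmetric. The operators $\bigcirc_F$ and $\bigcirc_P$ refer to $n+1$ and $n-1$. Inclusions must hold at all moments. We write $\boxplus$ for $\Box_F\Box_P$, which means 'at all moments'.

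An *ABox* $\mathcal A$ consists of a finite non-empty set $\mathsf{ind}(\mathcal A)$ of individuals, an interval $\mathsf{tem}(\mathcal A)=[0,\max\mathcal A]$ with $\max\mathcal A\ge1$, and a set of facts $A(a,\ell)$ and $P(a,b,\ell)$ over them. We identify $P^-(b,a,\ell)$ with $P(a,b,\ell)$. Timestamps are given in unary. Individuals and moments need not occur in any fact; Artale et al. (2022) achieve this with dummy facts. An ABox is *consistent* (with $\mathcal O$) if it has a common model with $\mathcal O$.

Adapting their terminology, a *beam* $\beta$ assigns a set $\beta(B)\subseteq\mathbb Z$ to each basic concept, and a *rod* $\rho$ assigns a set $\rho(S)\subseteq\mathbb Z$ to each role. Both are propositional temporal models, so a beam may satisfy a CI and a rod an RI. In an interpretation, every element has a beam and every ordered pair has a rod. The *mirror image* $\rho^-$ of a rod is obtained by swapping each $P$ with $P^-$.

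## 3. Ontology-Mediated Positive Queries

A *positive query* $\varphi(\bar x,\bar t)$ is built from the atoms
$$A(x,t),\quad P(x,y,t),\quad x=y,\quad t=t',\quad t<t'$$
using $\wedge$, $\vee$ and both quantifiers of both sorts. Object quantifiers range over the whole domain and temporal ones over $\mathbb Z$. As time is linearly ordered, negated order atoms are expressible, and hence so are all *LTL* operators.

The query is *rooted* if every object quantifier occurs in the form $\exists y\,(S(x,y,t)\wedge\psi)$, where $x$ and $y$ are distinct variables. Up to equivalence, this covers the positive instance queries and the conjunctive queries in which every object variable is connected by role atoms to a free one.

An *OMQ* is a pair $(\mathcal O,\varphi)$. It is *atomic* (an *OMAQ*) if $\varphi$ is $A(x,t)$, $\exists y\,S(x,y,t)$ or $S(x,y,t)$. We then also write $(\mathcal O,B)$ or $(\mathcal O,S)$.

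We say that $\varphi(\bar a,\bar n)$ is *entailed* if it holds in all models of $\mathcal O$ and $\mathcal A$. If, in addition, $\bar a$ is in $\mathsf{ind}(\mathcal A)$ and $\bar n$ is in $\mathsf{tem}(\mathcal A)$, then $(\bar a,\bar n)$ is a *certain answer*. Let $\mathfrak S_{\mathcal A}$ be $\mathcal A$ viewed as a finite structure with sorts $\mathsf{ind}(\mathcal A)$ and $(\mathsf{tem}(\mathcal A),<)$. An *$\mathcal L$-rewriting* is an $\mathcal L$-formula that defines the certain answers in every $\mathfrak S_{\mathcal A}$.

Here $\mathcal L$ is FO(<), or FO(<,≡) with the predicates $t\equiv0\pmod p$, or FO(RPR) (Compton & Laflamme, 1990). About FO(RPR) we only need that it defines these predicates and is closed under first-order operations.

We always work in a finite signature $\Sigma$ containing the names in the OMQ. Facts outside $\Sigma$ do not affect the answers. We therefore delete them from ABoxes and replace the corresponding atoms in rewritings by falsehood.

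**Theorem 1** (Artale et al., 2022, Theorems 26 and 30). *All OMAQs with a Horn ontology $\mathcal O$ are* FO(RPR)*-rewritable. They are* FO(<,≡)*-rewritable if $\mathcal O$ is in $\textit{DL-Lite}^{\Box\bigcirc}_{core}$ or $\textit{DL-Lite}^{\Box}_{core/horn}$. They are* FO(<)*-rewritable if $\mathcal O$ is in $\textit{DL-Lite}^{\Box}_{horn/core}$ or $\textit{DL-Lite}^{\Box}_{horn/horn^+}$.*

### 3.1 Periodic Sets and Monadic Second-Order Logic

A set $X\subseteq\mathbb Z$ is *ultimately periodic* if there are $s,p>0$ such that $n\in X\Leftrightarrow n+p\in X$ for $n\ge s$, and $n\in X\Leftrightarrow n-p\in X$ for $n\le-s$. The relation $t'-t\in X$ is then FO(<,≡)-definable, both in $\mathbb Z$ and in the intervals $[0,m]$. It is FO(<)-definable if $X$ is a finite union of (possibly infinite) intervals.

**Lemma 2.** *Let the edges of a finite directed graph be labelled by ultimately periodic sets. A* weight *of a path is a sum of one element from the label of each of its steps, and the empty path has weight $0$. The weights of all paths between two given vertices form an ultimately periodic set, which is computable.*

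*Proof.* Kleene's construction expresses this set in terms of the labels by means of union, sum and generated submonoid. The ultimately periodic sets are the semilinear subsets of $\mathbb Z$, and these are effectively closed under all three operations (Eilenberg & Schützenberger, 1969). ∎

We use two classical facts about monadic second-order logic (MSO).

**(M1)** For each quantifier rank, there are finitely many MSO-theories of linear orders with a given finite set of labels. The theory of a concatenation is determined by the theories of its parts (Shelah, 1975).

**(M2)** For an MSO-formula $\psi(\bar X)$ over $(\mathbb Z,<)$, the finite words that describe subsets $\bar X$ of an interval $[0,m]$ satisfying $\psi$ form a regular language, computable from $\psi$ (Büchi, 1962). In particular, an MSO-formula $\psi(t,t')$ is equivalent to $t'-t\in X$ for a computable ultimately periodic $X$.

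## 4. Consistency with Non-Horn Role Inclusions

### 4.1 Box Operators

Krom RIs with boxes can say that a role holds on a given pair at *some* moment. If the CIs leave only one such moment available, that moment is copied from one element to the other.

**Theorem 3.** *There are a $\textit{DL-Lite}^{\Box}_{core/krom}$ ontology and a $\textit{DL-Lite}^{\Box}_{core/g\text{-}bool}$ ontology for each of which consistency of a given ABox is undecidable.*

*Proof.* Fix a two-counter machine with initial state $0$ and halting state $h$ for which halting from counter values $(n,0)$ is undecidable (Minsky, 1967). A transition $\tau$ leads from a state $i$ to a state $i'$. It has a test $c_e=0$ or $c_e>0$, with $e\in\{1,2\}$, and adds $d_j\in\{-1,0,1\}$ to $c_j$, for $j=1,2$. In each non-halting configuration exactly one transition is enabled, and the counters never become negative. We put $c_0=d_0=0$.

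An element *represents* the configuration $(i,c_1,c_2)$ if it belongs to the concept $K_{i,j}$ at moment $c_j$, for $j=0,1,2$. The ontology contains $K_{h,0}\sqsubseteq\bot$ and the following inclusions for each $\tau$. The test is encoded by
$$\begin{aligned}
&K_{i,0}\sqsubseteq\Box_FZ_\tau,\quad K_{i,0}\sqsubseteq\Box_PZ_\tau,\quad K_{i,e}\sqsubseteq Z_\tau &&\text{if it is } c_e=0,\\
&K_{i,0}\sqsubseteq\Box_FZ_\tau,\quad K_{i,e}\sqsubseteq\Box_PZ_\tau&&\text{if it is } c_e>0,
\end{aligned}$$
together with $\boxplus Z_\tau\sqsubseteq\exists P_\tau$. For $j=0,1,2$, write $K$ for $K_{i,j}$, take fresh names $H=H_{\tau,j}$, $Q=Q_{\tau,j}$ and $\bar Q=\bar Q_{\tau,j}$, and add
$$\begin{aligned}
&K\sqsubseteq\Box_PH,\quad K\sqsubseteq\Box_FH&&\text{if } d_j=0,\\
&K\sqsubseteq\Box_PH,\quad K\sqsubseteq H,\quad K\sqsubseteq\Box_F\Box_FH&&\text{if } d_j=1,\\
&K\sqsubseteq\Box_P\Box_PH,\quad K\sqsubseteq H,\quad K\sqsubseteq\Box_FH&&\text{if } d_j=-1,
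\end{aligned}$$
$$H\sqcap\exists Q\sqsubseteq\bot,\qquad \exists Q^-\sqsubseteq K_{i',j},\qquad P_\tau\sqcap\boxplus\bar Q\sqsubseteq\bot .$$
Finally, add $\top\sqsubseteq Q\sqcup\bar Q$ in the krom case. In the g-bool case, add $P_\tau\sqsubseteq\boxplus P_\tau$ and $P_\tau\sqsubseteq Q\sqcup\bar Q$ instead. We claim that $\{K_{0,0}(a,0),K_{0,1}(a,n),K_{0,2}(a,0)\}$ is consistent iff the machine does not halt from $(n,0)$.

$(\Rightarrow)$ Let $u$ represent a configuration in a model, and let $\tau$ be the enabled transition. Then $Z_\tau$ holds at $u$ at all moments, so $u$ has a $P_\tau$-successor $v$ at moment $0$. For each $j$, the role $\bar Q_{\tau,j}$ fails on $(u,v)$ at some moment $m$, and then $Q_{\tau,j}$ holds there. Since $H_{\tau,j}$ holds at $u$ at all moments other than $c_j+d_j$, we have $m=c_j+d_j$. Thus $v$ represents the next configuration. By induction, every configuration of the run is represented, and so none has state $h$.

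$(\Leftarrow)$ Take one element $u_k$ for each configuration of the infinite run. Interpret the $K_{i,j}$ minimally so that $u_k$ represents the $k$th configuration, and give the $Z_\tau$ and $H_{\tau,j}$ their least possible extensions. Then $\boxplus Z_\tau$ holds at $u_k$ only for the transition $\tau$ taken at step $k$. For this $\tau$, put $(u_k,u_{k+1})$ in $P_\tau$ at all moments, and in $Q_{\tau,j}$ at moment $c_j+d_j$ only. Let $\bar Q_{\tau,j}$ be the complement of $Q_{\tau,j}$. This is a model of both ontologies. ∎

### 4.2 Next-Time Operators

The *implication graph* of a set of propositional clauses $l\vee l'$, where possibly $l=l'$, has the edges $\neg l\to l'$ and $\neg l'\to l$. The next lemma is standard (cf. Aspvall et al., 1979), but we need it for infinite sets.

**Lemma 4.** *Let $\Gamma$ be a satisfiable set of such clauses and $U$ a set of literals. Then $\Gamma\cup U$ is unsatisfiable iff a path leads from $l$ to $\neg l'$ for some $l,l'\in U$. Hence $\Gamma\cup U$ is satisfiable if $\Gamma\cup\{l,l'\}$ is satisfiable for all $l,l'\in U$.*

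*Proof.* Such a path clearly gives a contradiction. If there is none, then no two complementary literals are reachable from $U$, because paths can be contraposed. Make the reachable literals true, and evaluate the other variables as in some model of $\Gamma$. If this first step falsifies a literal of a clause, then the other literal is reachable. So all clauses hold. ∎

Fix a $\textit{DL-Lite}^{\bigcirc}_{bool/krom}$ ontology $\mathcal O$ that has a model. Instantiating its RIs at all moments gives a set $\Gamma$ of binary clauses over the variables $S(n)$. The solutions of $\Gamma$ are the rods satisfying the RIs. The rod $\delta$ of a pair $(u,u)$ in any model is a solution with $\delta=\delta^-$.

Call a set $U$ of literals *realisable* if $\Gamma\cup U$ is satisfiable. This property is invariant under mirroring. By Lemma 2, the existence of a path from $\pm S(m)$ to $\pm S'(n)$ is an ultimately periodic condition on $n-m$. So, by Lemma 4, realisability is MSO-definable over $(\mathbb Z,<)$.

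For a beam $\beta$, let $\mathsf{neg}(\beta)=\{\neg S(n)\mid n\notin\beta(\exists S)\}$. A *frame* consists of sets $M_S,N_S\subseteq\mathbb Z$ for all roles $S$. Intuitively, $\exists S$ may fail only at moments in $M_S$ and may hold only at moments in $N_S$. A beam $\beta$ is *admissible* for the frame if

- it satisfies the CIs, and $\mathbb Z\setminus M_S\subseteq\beta(\exists S)\subseteq N_S$ for all $S$;
- $\mathsf{neg}(\beta)$ is realisable, and so is $\mathsf{neg}(\beta)\cup\{S(n)\}$ whenever $n\in\beta(\exists S)$.

**Lemma 5.** *A finite set $\mathcal A$ of facts, over a non-empty set of individuals, is consistent with $\mathcal O$ iff all sets $\mathcal A_{ab}=\{S(\ell)\mid S(a,b,\ell)\in\mathcal A\}$ are realisable and some frame satisfies the following:*

1. *$\{\neg S(m),\neg T^-(n)\}$ is realisable for all roles $S,T$ and all $m\in M_S$, $n\in M_T$;*
2. *for each $n\in N_S$, some admissible beam $\gamma$ has $n\in\gamma(\exists S^-)$;*
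3. *for each individual $a$, some admissible beam $\gamma_a$ has $\ell\in\gamma_a(A)$ for all $A(a,\ell)\in\mathcal A$, and $\ell\in\gamma_a(\exists S)$ for all $S(a,b,\ell)\in\mathcal A$.*

*Proof.* $(\Rightarrow)$ Given a model, let $M_S$ consist of the moments at which some element is outside $\exists S$, and $N_S$ of those at which $S$ is non-empty. The beam of each element $u$ is admissible, as witnessed by the rods of the pairs $(u,v)$. This gives (2) and (3). If $u\notin\exists S$ at $m$ and $v\notin\exists T$ at $n$, then the rod of $(u,v)$ witnesses (1). The rod of $(a,b)$ realises $\mathcal A_{ab}$.

$(\Leftarrow)$ Build a forest whose roots are the individuals $a$, labelled by the $\gamma_a$. For every node $u$, role $S$ and $n\in\gamma_u(\exists S)$, use (2) to add a fresh child $v$ with an admissible label $\gamma_v$ such that $n\in\gamma_v(\exists S^-)$. Put $\mathsf{pos}(u,v)=\{S(n)\}$ and $\mathsf{pos}(v,u)=\{S^-(n)\}$. Put $\mathsf{pos}(a,b)=\mathcal A_{ab}$ for roots, and $\mathsf{pos}(u,v)=\emptyset$ for all other pairs. Let
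$$U_{uv}=\mathsf{pos}(u,v)\cup\mathsf{neg}(\gamma_u)\cup\mathsf{neg}(\gamma_v)^- ,$$
so that $U_{vu}=U_{uv}^-$.

Each of the three parts is realisable. A literal of the first part is realisable together with the second part by admissibility of $\gamma_u$, and together with the third by admissibility of $\gamma_v$. Pairs of literals from the second and third parts are realisable by (1). By Lemma 4, some solution $\rho_{uv}$ of $\Gamma$ satisfies $U_{uv}$.

For $u\ne v$, choose these solutions so that $\rho_{vu}=\rho_{uv}^-$. For $u=v$, both $\rho_{uu}$ and $\rho_{uu}^-$ satisfy $U_{uu}$. Replace $\rho_{uu}$ by the pointwise majority of $\rho_{uu}$, $\rho_{uu}^-$ and $\delta$. The result equals its mirror image and satisfies $U_{uu}$. It also satisfies $\Gamma$, since majority preserves binary clauses.

Interpret the concept names by the $\gamma_u$ and the roles by the $\rho_{uv}$. Then $u$ belongs to $\exists S$ exactly at the moments in $\gamma_u(\exists S)$, so we obtain a model. ∎

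**Theorem 6.** *For every fixed $\textit{DL-Lite}^{\bigcirc}_{bool/krom}$ ontology, consistency of a given ABox is in NP. It is NP-hard for some $\textit{DL-Lite}^{\bigcirc}_{horn/krom}$ ontology.*

*Proof.* We may assume that the ontology has a model. The conditions of Lemma 5 are fixed MSO-formulas about the frame and about finite sets that record the facts on one individual or one pair. Split $\mathbb Z$ into $\mathsf{tem}(\mathcal A)$ and two tails. The tails carry no facts. So, by (M1), only the theories of the frame on the tails matter, for a fixed quantifier rank. Guess these two theories from the fixed finite lists of those that occur, and guess the frame on $\mathsf{tem}(\mathcal A)$. Each condition is then checked by a fixed finite automaton.

For hardness, take the RI $\top\sqsubseteq P\sqcup Q$ and the CIs
$$V\sqcap A_+\sqcap\exists Q^-\sqsubseteq\bigcirc_FV,\qquad V\sqcap A_-\sqcap\exists P\sqsubseteq\bigcirc_FV,\qquad V\sqcap A_0\sqsubseteq\bigcirc_FV,\qquad V\sqcap E\sqsubseteq\bot .$$
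Consider a CNF with variables $0,\dots,n-1$ and no tautological clauses. Each clause $c$ becomes an individual with the facts $V(c,0)$ and $E(c,n)$. For $i<n$, add $A_+(c,i)$, $A_-(c,i)$ or $A_0(c,i)$ according to whether $i$ occurs in $c$ positively, negatively or not at all.

Given a model, make $i$ true iff all elements are in $\exists P$ at moment $i$. If $i$ is false, the RI puts all elements in $\exists Q^-$ at $i$. A false clause would thus carry $V$ to moment $n$, which is impossible.

Conversely, given a satisfying assignment, let $P$ be total and $Q$ empty at the true variables, and vice versa at all other moments. The least extension of $V$ does not reach moment $n$, and we obtain a model. ∎

## 5. Rewriting OMAQs with Krom Role Inclusions

An ABox is inconsistent iff an OMAQ with a fresh concept name has an answer. Conversely, $B(a,\ell)$ is entailed iff $\mathcal A\cup\{A'(a,\ell)\}$ is inconsistent with $\mathcal O\cup\{B\sqcap A'\sqsubseteq\bot\}$, where $A'$ is fresh. Roles are treated in the same way. Theorems 3 and 6 therefore give the first and last claims of Theorem D. It remains to prove the second.

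**Theorem 7.** *All $\textit{DL-Lite}^{\bigcirc}_{krom}$ OMAQs are* FO(<,≡)*-rewritable.*

*Proof.* It suffices to define inconsistency with any given $\textit{DL-Lite}^{\bigcirc}_{krom}$ ontology $\mathcal O$ by an FO(<,≡)-sentence. Indeed, take this sentence for the extended ontology above and replace each atom $A'(x',t')$ by $x'=x\wedge t'=t$. The result is a rewriting, and similarly for roles. We may assume that $\mathcal O$ has a model.

We first show that every inconsistent $\mathcal A$ contains an inconsistent set of one or two facts. Let $\Delta$ be the set of all words $aS_1^{n_1}\cdots S_l^{n_l}$ with $a\in\mathsf{ind}(\mathcal A)$, $l\ge0$ and $n_i\in\mathbb Z$. Take propositional variables $B(u,n)$ and $S(u,v,n)$ for $u,v\in\Delta$, identifying $P^-(v,u,n)$ with $P(u,v,n)$. Let $\Gamma'$ consist of all instances of the inclusions of $\mathcal O$ and the clauses
$$S(u,v,n)\to\exists S(u,n),\qquad \exists S(u,n)\to S(u,uS^n,n).$$
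All these clauses are binary.

Let $\mathcal A'\subseteq\mathcal A$. A solution of $\Gamma'\cup\mathcal A'$ is a model of $\mathcal O$ and $\mathcal A'$. Conversely, a model gives a solution by pulling it back along a map $f$ from $\Delta$ to its domain. Here $f$ interprets the individuals, and $f(uS^n)$ is an $S$-successor of $f(u)$ at $n$ if there is one, and arbitrary otherwise. In particular, $\Gamma'$ is satisfiable, and Lemma 4 gives the claim.

Let $\alpha,\alpha'$ range over the atoms $A(x_i,\cdot)$ and $P(x_i,x_j,\cdot)$ with $i,j\in\{1,\dots,4\}$. Reading the $x_i$ as individuals, let $X_{\alpha,\alpha'}$ be the set of $k\in\mathbb Z$ for which $\{\alpha(0),\alpha'(k)\}$ is inconsistent. It is ultimately periodic by Lemma 5 and (M2). The required sentence is
$$\bigvee_{\alpha,\alpha'}\exists x_1\dots x_4\,\exists t\,t'\,\big(\alpha(t)\wedge\alpha'(t')\wedge t'-t\in X_{\alpha,\alpha'}\big).$$
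No inequalities are needed, because identifying individuals preserves inconsistency. ∎

## 6. Rewriting Positive OMQs with Horn Ontologies

Fix a Horn ontology $\mathcal O$. We reduce entailment to truth in a model of bounded depth, describe that model over the timeline $\mathbb Z$, and then eliminate the moments outside the ABox.

### 6.1 Canonical Models

We present the canonical model of Artale et al. (2022) in terms of beams and rods. Let $\rho_S$ be the least rod that satisfies the definite RIs and has $0\in\rho_S(S)$. A beam $\beta$ is *closed* if it satisfies the definite CIs and
$$\beta(\exists S)+\rho_S(T)\subseteq\beta(\exists T)\quad\text{for all roles } S,T .$$
All these conditions are preserved under intersections, so we can define:

- $\beta_S$, the least closed beam with $0\in\beta_S(\exists S^-)$;
- $\rho_{ab}$, the least rod satisfying the definite RIs with $\ell\in\rho_{ab}(S)$ for all $S(a,b,\ell)\in\mathcal A$;
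- $\beta_a$, the least closed beam with $\ell\in\beta_a(A)$ for all $A(a,\ell)\in\mathcal A$ and with $\rho_{ab}(S)\subseteq\beta_a(\exists S)$ for all $b$ and $S$.

The domain of $\mathcal C_{\mathcal A}$ is generated from $\mathsf{ind}(\mathcal A)$ by adding the word $wS^n$ whenever $n\in\beta_w(\exists S)$. Here $\beta_{wS^n}$ is $\beta_S$ shifted by $n$. Concept names are interpreted by the $\beta_w$. The pair $(a,b)$ carries the rod $\rho_{ab}$. The pair $(w,wS^n)$ carries $\rho_S$ shifted by $n$, and $(wS^n,w)$ carries its mirror image. All other pairs carry the empty rod. This rod satisfies the RIs because their left-hand sides are non-empty.

For $\mathcal A_S=\{S(a,b,0)\}$, we have $\rho_{ab}=\rho_S$, $\beta_b=\beta_S$ and $\beta_a=\beta_{S^-}$. Call the role $S$ *consistent* if $\mathcal A_S$ is. *Homomorphisms* map objects to objects and preserve all concept and role names at every moment.

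**Lemma 8** (cf. Artale et al., 2022, Theorem 33).

*(i) For every model $\mathcal I$ of $\mathcal O$ and $\mathcal A$, some homomorphism $\mathcal C_{\mathcal A}\to\mathcal I$ sends each $a$ to $a^{\mathcal I}$.*

*(ii) If $\mathcal A$ is consistent, then $\mathcal C_{\mathcal A}$ is a model of $\mathcal O$ and $\mathcal A$.*

*(iii) $\mathcal A$ is inconsistent iff some $\beta_a$ or $\rho_{ab}$ violates an inclusion with $\bot$, or $\beta_a(\exists S)\neq\emptyset$ for some $a$ and some inconsistent $S$.*

*Proof.* The beam of $w$ in $\mathcal C_{\mathcal A}$ is exactly $\beta_w$. Indeed, the children of $w$ witness all of $\beta_w(\exists T)$, and the incident rods add nothing, by closedness, the definition of $\beta_a$ and the equality $\rho_S^-=\rho_{S^-}$. So $\mathcal C_{\mathcal A}$ satisfies $\mathcal A$ and the definite inclusions.

All beams in a model are closed. By minimality, we obtain the homomorphism $h$ in (i) by sending $wS^n$ to any $S$-successor of $h(w)$ at $n$. Violations of inclusions with $\bot$ are preserved by $h$, which gives (ii) and the 'if' part of (iii).

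For the converse, note that the rod leading to $aS^n$ and all beams and rods in its subtree are shifts of beams and rods of $\mathcal C_{\mathcal A_S}$. If $S$ is consistent, they violate no inclusion. ∎

For consistent $\mathcal A$, the sets $\beta_a(B)$ and $\rho_{ab}(S)$ thus record the entailed atoms. Let $N_S$ be the set of moments $n$ for which $\exists x\exists y\,S(x,y,n)$ is entailed. Then $n\in N_S$ iff some word of $\mathcal C_{\mathcal A}$ ends with $S^n$.

Consider the graph on the consistent roles in which the edge from $S$ to $T$ is labelled by $\beta_S(\exists T)$. Let $W_{S,T}$ be the set of weights of the paths from $S$ to $T$. Only consistent roles occur in the words of $\mathcal C_{\mathcal A}$. So $N_T=\emptyset$ for inconsistent $T$, and otherwise
$$N_T=\bigcup_{a\in\mathsf{ind}(\mathcal A)}\ \bigcup_{S\text{ consistent}}\big(\beta_a(\exists S)+W_{S,T}\big).\tag{1}$$

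We also use the following result of Artale et al. (2022, Lemmas 6(ii) and 38).

**(P)** There are $s,p>0$ such that, for every consistent $\mathcal A$ and every $X$ of the form $\beta_a(B)$ or $\rho_{ab}(S)$, we have $n\in X\Leftrightarrow n+p\in X$ for $n\ge\max\mathcal A+s$, and $n\in X\Leftrightarrow n-p\in X$ for $n\le-s$. For rods, which depend only on the definite RIs, this holds for all $\mathcal A$, with computable upper bounds on $s$ and $p$.

The next example shows why unrooted queries need separate attention. It simulates a step in time by boxes and conjunction, as in Theorem 27 of Artale et al. (2022), but uses a new element for each step.

**Example 9.** Let $\mathcal O$ have no RIs and the CIs
$$A\sqsubseteq\exists P,\quad \exists P^-\sqsubseteq F,\quad \exists P^-\sqsubseteq\Box_FF,\quad \exists P^-\sqsubseteq\Box_P\Box_PH,\quad \Box_F\Box_FF\sqcap H\sqsubseteq A .$$
Its OMAQs are FO(<)-rewritable by Theorem 1. We have $\beta_P(F)=[0,\infty)$, $\beta_P(H)=(-\infty,-2]$ and $\beta_P(A)=\beta_P(\exists P)=\{-2\}$. The beam $\beta_{P^-}$ contains only $\exists P$ at $0$.

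In the canonical model for $\{A(a,n)\}$, the concept $A$ is therefore non-empty exactly at the moments $n,n-2,n-4,\dots$. So $0$ is a certain answer to $\exists x\,A(x,t)$ iff $n$ is even. Parity of the length of an order is not FO(<)-definable (Libkin, 2004), and hence this OMQ is not FO(<)-rewritable.

### 6.2 Models of Bounded Depth

Fix a positive query $\varphi$ in which no variable is bound twice or is both free and bound. Let $q\ge1$ bound the number of its object variables, and let $G$ be a set of $q$ fresh individuals. Obtain $\varphi^*$ from $\varphi$ by replacing every universal *object* quantifier by a conjunction over $G$.

For a consistent $\mathcal A$, let $\mathcal C$ be the canonical model of $\mathcal A$ extended by the individuals $G$, with no new facts. This extension changes neither consistency nor the sets $N_S$. No role links the tree of any $g\in G$ to the rest of $\mathcal C$. The beam $\beta_g$ is the least closed beam. It is invariant under shifts, so each $\beta_g(B)$ is $\emptyset$ or $\mathbb Z$, independently of $\mathcal A$.

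Put $r_0=0$, $r_{i+1}=3r_i+1$ and $d=2r_q$. Let $\mathcal D$ be the disjoint union of

- the *main part*, which is the restriction of $\mathcal C$ to the words of depth at most $d$;
- a *floating tree* for each $S$ and $n\in N_S$, which is a copy of the restriction of $\mathcal C$ to some word $wS^n$ and its descendants at most $d$ levels below.

A floating tree does not depend on the choice of $w$. We name its elements by the suffixes starting with this $S^n$.

**Lemma 10.** *For $\bar a$ in $\mathsf{ind}(\mathcal A)$ and $\bar n$ in $\mathbb Z$, the formula $\varphi(\bar a,\bar n)$ is entailed iff $\mathcal D\models\varphi^*(\bar a,\bar n)$. If $\varphi$ is rooted, this remains true when the floating trees are omitted.*

*Proof.* $(\Rightarrow)$ As $\mathcal C$ is a model, it satisfies $\varphi(\bar a,\bar n)$. By positivity, it satisfies $\varphi^*(\bar a,\bar n)$. Call two elements adjacent if some role links them at some moment. Let $\mathcal C[X,r]$ be the restriction of $\mathcal C$ to the elements at distance at most $r$ from $X$.

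Every $\mathcal C[\{v\},r]$ with $r\le r_q$ embeds into $\mathcal D$. If it contains an individual, it lies in the main part. Otherwise it has a shortest word $wS^n$, and all its elements lie at most $d$ levels below this word.

We prove the following claim by induction on the subformulas $\psi$ of $\varphi^*$, treating the members of $G$ as values of free variables.

> Let $\psi$ have at most $i\le q$ nested object quantifiers, let $X$ contain $\bar u$, and let $h\colon\mathcal C[X,r_i]\to\mathcal D$ be a homomorphism. Then $\mathcal C\models\psi(\bar u,\bar m)$ implies $\mathcal D\models\psi(h\bar u,\bar m)$.

Atoms, $\wedge$, $\vee$ and both temporal quantifiers are immediate. Let $\psi=\exists y\,\chi$ with witness $v$, and put $r=r_{i-1}$.

- If $v$ is at distance at most $2r+1$ from $X$, then $h$ restricts to $\mathcal C[X\cup\{v\},r]$.
- Otherwise $\mathcal C[X,r]$ and $\mathcal C[\{v\},r]$ are disjoint, and no role links them. We use $h$ on the former and any embedding into $\mathcal D$ on the latter.

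In both cases, the induction hypothesis applies to $\chi$ and $X\cup\{v\}$.

Now apply the claim to $\varphi^*$, $X=\mathsf{ind}(\mathcal A)\cup G$ and the identity map. If $\varphi$ is rooted, every witness is at distance at most $1$ from the current $X$. The second case then never arises, and no floating tree is used.

$(\Leftarrow)$ Let $\mathcal I$ be a model of $\mathcal O$ and $\mathcal A$. We show by induction on the subformulas $\psi$ of $\varphi$ that, for *every* homomorphism $h\colon\mathcal D\to\mathcal I$,
$$\mathcal D\models\psi^*(\bar u,\bar m)\quad\text{implies}\quad\mathcal I\models\psi(h\bar u,\bar m).$$
Only the case $\psi=\forall y\,\chi$ needs an argument. Take any element $v$ of $\mathcal I$. The tuple $\bar u$ has fewer than $q$ entries, so it avoids the tree of some $g\in G$. We may interpret $g$ in $\mathcal I$ as $v$. By Lemma 8(i), the tree of $g$ then has a homomorphism to $\mathcal I$ sending $g$ to $v$. Redefine $h$ accordingly on this tree. The result is still a homomorphism, and it agrees with $h$ on $\bar u$. Since $\mathcal D\models\chi^*(\bar u,g,\bar m)$, we obtain $\mathcal I\models\chi(h\bar u,v,\bar m)$.

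Finally, $\mathcal D$ maps homomorphically to $\mathcal C$, identically on the main part. So Lemma 8(i) provides an $h$ with $h\bar a=\bar a^{\mathcal I}$. ∎

### 6.3 Definability over the Infinite Timeline

Fix a target language $\mathcal L$. Let $\mathfrak Z_{\mathcal A}$ be the structure with sorts $\mathsf{ind}(\mathcal A)$ and $(\mathbb Z,<)$ that has, for each $\mathcal L$-formula, the finite relation defined by that formula in $\mathfrak S_{\mathcal A}$. If $\mathcal L\neq\mathrm{FO}(<)$, it also has the congruence predicates on all of $\mathbb Z$.

A relation depending on a consistent $\mathcal A$ is *tame* if a single first-order formula defines it in all these structures. Tame relations are closed under first-order operations, and $\mathsf{tem}(\mathcal A)$ is tame.

**Lemma 11.** *The restriction of a tame relation to $\mathsf{tem}(\mathcal A)$ is defined in $\mathfrak S_{\mathcal A}$ by a single $\mathcal L$-formula, for all consistent $\mathcal A$.*

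*Proof.* Divide $\mathbb Z$ into three zones: the negative numbers, $\mathsf{tem}(\mathcal A)$, and the numbers above $\max\mathcal A$. Split each temporal quantifier of the defining formula into three, one for each zone. Assign the object variables and the free variables to the middle zone. An atom with variables from different zones has a constant truth value. So does an atom for an $\mathcal L$-formula with an argument outside the middle zone. Replace these atoms by their values.

By induction, the formula is equivalent to a Boolean combination of formulas that each speak about one zone. For an existential quantifier, take a disjunctive normal form and move the quantifier to the conjuncts of its own zone.

The resulting formulas for the outer zones are sentences. Those for the left zone have fixed truth values. Those for the right zone depend only on $\max\mathcal A$ modulo the product of the moduli used, and are fixed if $\mathcal L=\mathrm{FO}(<)$. Those for the middle zone become $\mathcal L$-formulas once each relation is replaced by its definition. ∎

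If all OMAQs with ontology $\mathcal O$ are $\mathcal L$-rewritable, then some $\mathcal L$-sentence $\chi_\bot$ defines inconsistency. It is the existential closure of a rewriting for a concept name outside $\Sigma$.

**Lemma 12.** *Suppose that all OMAQs with ontology $\mathcal O$ are $\mathcal L$-rewritable.*

*(i) The relations $n\in\beta_a(B)$ and $n\in\rho_{ab}(S)$, with arguments $a,b,n$, are tame.*

*(ii) For consistent $S$, the relations $n'-n\in\beta_S(B)$ and $n'-n\in\rho_S(T)$ are tame.*

*(iii) If $\mathcal L\ne\mathrm{FO}(<)$, then all $N_S$ are tame.*

*Proof.* (i) First let $\mathcal L$ be FO(<) or FO(<,≡), and let $\boldsymbol Q$ be an $\mathcal L$-rewriting of any OMQ $(\mathcal O,\psi(\bar x,t))$. For $n\in\mathbb Z$, let $J$ be the least interval containing $\mathsf{tem}(\mathcal A)$ and $n$. Extending the timeline of $\mathcal A$ to $J$ and shifting it to start at $0$ gives another ABox. Entailment is invariant under shifts. So $\psi(\bar a,n)$ is entailed iff $\boldsymbol Q(\bar a,n)$ holds in $\mathfrak Z_{\mathcal A}$ with the temporal quantifiers restricted to $J$ and the congruences counted from $\min J$. This condition is tame.

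Now let $\mathcal L=\mathrm{FO(RPR)}$. Inside $\mathsf{tem}(\mathcal A)$ we use the given rewritings. For a fixed $k>0$, we have $\max\mathcal A+k\in\beta_a(B)$ iff $(a,\max\mathcal A)$ is a certain answer to $(\mathcal O\cup\{\bigcirc_F^kB\sqsubseteq A'\},A')$, where $A'$ is fresh. This OMAQ is FO(RPR)-rewritable by Theorem 1. By (P), the values for $k\le s+p$ determine all later values through congruences modulo $p$. Negative moments and roles are treated in the same way.

(ii) Apply (i) to the fixed ABox $\mathcal A_S$. It shows that $\beta_S(B)$ and $\rho_S(T)$ are first-order definable with parameters in $(\mathbb Z,<,\equiv)$, and in $(\mathbb Z,<)$ if $\mathcal L=\mathrm{FO}(<)$. By quantifier elimination, they are ultimately periodic, and in the latter case finite unions of intervals.

(iii) The $W_{S,T}$ are ultimately periodic by Lemma 2 and the proof of (ii). Now use (i) and (1). ∎

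**Lemma 13.** *Let $\mathcal L=\mathrm{FO}(<)$, and suppose that all OMAQs with ontology $\mathcal O$ are $\mathcal L$-rewritable. For roles over $\Sigma$, the following are equivalent:*

*(a) all OMQs $(\mathcal O,\exists x\exists y\,P(x,y,t))$ are $\mathcal L$-rewritable;*

*(b) all $N_S$ are tame;*

*(c) all $W_{S,T}$ are finite unions of intervals.*

*Proof.* The first paragraph of the preceding proof gives (a)⇒(b). Lemma 11 and $\chi_\bot$ give (b)⇒(a). Equation (1) and Lemma 12(i) give (c)⇒(b).

For (b)⇒(c), it suffices to show that $W_{S,T}$ is the set $N_T$ for the fixed ABox $\mathcal A_S$, and then to argue as in Lemma 12(ii). Recall that here $\beta_a=\beta_{S^-}$ and $\beta_b=\beta_S$. Since $0\in\beta_a(\exists S)$, equation (1) gives $W_{S,T}\subseteq N_T$. It also gives $N_T\subseteq W_{S,T}\cup W_{S^-,T}$. Finally, $W_{S^-,T}\subseteq W_{S,T}$ because $0\in\beta_S(\exists S^-)$. ∎

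### 6.4 The Rewritings

We can now prove Theorems A and B.

**Theorem 14.** *Let $\mathcal O$ be a Horn ontology all of whose OMAQs are $\mathcal L$-rewritable, and let $\varphi$ be a positive query. Then $(\mathcal O,\varphi)$ is $\mathcal L$-rewritable in each of the following cases:*

*(i) $\varphi$ is rooted;*

*(ii) $\mathcal L\neq\mathrm{FO}(<)$;*

*(iii) all OMQs $(\mathcal O,\exists x\exists y\,P(x,y,t))$ are $\mathcal L$-rewritable.*

*Proof.* In case (i), omit the floating trees from $\mathcal D$. In the other cases, the $N_S$ are tame by Lemmas 12 and 13.

An element of $\mathcal D$ is a word $zS_1^{n_1}\cdots S_l^{n_l}$ with $l\le d+1$ and consistent $S_i$. Here $z$ is an ABox individual, a member of $G$ or, in a floating tree, empty. The *shape* of the word records the list $S_1,\dots,S_l$ and which of the three cases applies, including $z$ itself if $z\in G$. There are finitely many shapes, independently of $\mathcal A$. The *coordinates* of the word are $n_1,\dots,n_l$ and, in the first case, $z$.

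For fixed shapes, the following conditions on the coordinates are tame by Lemma 12.

- *The word belongs to $\mathcal D$.* Besides the depth bound, this says that $n_{i+1}-n_i\in\beta_{S_i}(\exists S_{i+1})$ for $1\le i<l$. If $l\ge1$, it also says that $n_1\in\beta_z(\exists S_1)$, or $n_1\in N_{S_1}$ if $z$ is empty.
- *The word is in $A$ at moment $m$.* This says that $m\in\beta_z(A)$ if $l=0$, and that $m-n_l\in\beta_{S_l}(A)$ otherwise.
- *Two words are equal.* Their shapes and coordinates must agree.
- *The pair $(u,v)$ is in $P$ at moment $m$.* For ABox individuals, this says that $m\in\rho_{uv}(P)$. Otherwise it says that $v=uS^n$ and $m-n\in\rho_S(P)$, or that $u=vS^n$ and $m-n\in\rho_S(P^-)$.

For $z\in G$, the conditions involving $\beta_z$ are constants.

Translate $\varphi^*$ by replacing each object quantifier by a disjunction over shapes, followed by quantifiers over the coordinates subject to the first condition. Replace the atoms by the other three conditions. This shows that the relation $\mathcal D\models\varphi^*(\bar a,\bar n)$ is tame. By Lemmas 10 and 11, some $\mathcal L$-formula defines the certain answers over all consistent ABoxes. Its disjunction with $\chi_\bot$ is a rewriting. ∎

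Theorem A follows, since the queries in its hypotheses are themselves positive.

**Theorem 15.** *All positive OMQs with a Horn ontology in $\textit{DL-Lite}^{\Box}_{core}$, $\textit{DL-Lite}^{\Box}_{core/horn^+}$ or $\textit{DL-Lite}^{\Box}_{horn^+}$ are* FO(<)*-rewritable.*

*Proof.* By Theorems 1 and 14, it suffices to verify condition (c) of Lemma 13.

Call $X\subseteq\mathbb Z$ *monotone* if every $n\in X\setminus\{0\}$ lies on a half-line contained in $X$. Call $X$ *outward* if $[n,\infty)\subseteq X$ for all positive $n\in X$ and $(-\infty,n]\subseteq X$ for all negative $n\in X$. Outward sets are monotone, and a monotone set is a union of at most three intervals. Both classes contain $\emptyset$, $\{0\}$ and $\mathbb Z$, and are closed under arbitrary unions. Both are closed under sums, because a non-zero sum has a summand of the same sign. Outward sets are also closed under intersections.

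The components of $\rho_S$ and $\beta_S$ are obtained from $\{0\}$ and $\emptyset$ by a transfinite iteration, with unions at limit stages. Applying an inclusion adds a set $X+H$ to one component. Here $X$ is the current extension of the left-hand side. The set $H$ is a sum of copies of $[1,\infty)$ and $(-\infty,-1]$, one for each box on the right-hand side, so $H$ is outward. For beams, there is also the step that adds $\beta(\exists T)+\rho_T(T')$.

For a core inclusion, $X$ is $\mathbb Z$, a component, or the extension of an expression beginning with a box. The last of these is upward or downward closed. So core inclusions preserve monotonicity. For a horn⁺ inclusion, $X$ is $\mathbb Z$ or an intersection of components, so such inclusions preserve outwardness.

It follows that all $\rho_S(T)$ are monotone, and that they are outward if the RIs are horn⁺. In turn, all $\beta_S(B)$ are monotone in the first two fragments and outward in the third. Each $W_{S,T}$ is a union of sums of such sets, and hence is monotone. ∎

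Theorems 1, 14 and 15 give all the upper bounds in Theorem B. The lower bound in the second row is Example 9. In the last two rows, the lower bounds hold already for OMAQs (Artale et al., 2022, Section 1 and Theorem 27).

**Remark 16.** The last column of Theorem B remains true if RIs may have empty left-hand sides. A definite RI of this kind makes some role name $P$ total at all moments. Delete the inclusions whose right-hand side mentions $P$, delete the conjuncts mentioning $P$ from all left-hand sides, and replace the $P$-atoms of the query by truth. This preserves both the fragment and the certain answers. Repeating it, we reach either a Horn ontology in our sense or the inclusion $\top\sqsubseteq\bot$, for which rewriting is trivial.

This transformation does not preserve rootedness, and the FO(<) entry in the second row does need our convention. Adding the RI $\top\sqsubseteq U$ to Example 9 gives the non-FO(<)-rewritable instance query $\exists y\,(U(x,y,t)\wedge A(y,t))$. The canonical models of Artale et al. (2022) rely on the same convention implicitly.

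## 7. Deciding Rewritability for a Horn Ontology

Since FO(RPR) always suffices, Theorem C follows from the next result.

**Theorem 17.** *Given a Horn ontology $\mathcal O$ and $\mathcal L\in\{\mathrm{FO}(<),\mathrm{FO}(<,\equiv)\}$, it is decidable whether all rooted OMQs with ontology $\mathcal O$ are $\mathcal L$-rewritable. The same holds for all positive OMQs.*

*Proof.* Let $\Sigma$ be the signature of $\mathcal O$. For names outside $\Sigma$, the queries in the hypotheses of Theorem A are rewritable as soon as inconsistency is definable.

Least rods are MSO-definable from their initial facts. So, by (M2), the $\rho_S(T)$ are computable ultimately periodic sets. Hence closedness of a beam is MSO-definable, and the $\beta_S(B)$ are computable too. Consistency of roles is decidable (Artale et al., 2022, Theorem 14). By Lemma 2, we can therefore decide condition (c) of Lemma 13. It remains to decide whether inconsistency and the OMAQs over $\Sigma$ are expressible in $\mathcal L$.

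Let $k\ge1$ be at least $2(s+p)$ times the number of roles, where $s$ and $p$ are the bounds for rods in (P). A *star* is an ABox with a centre $c$, neighbours $c_1,\dots,c_k$, and a leaf $c_{S,\ell}$ for each role $S$ and each moment $\ell$ of its timeline. It may contain concept facts about $c$, role facts between $c$ and the $c_i$, and the *leaf facts* $S(c,c_{S,\ell},\ell)$. A star is coded by a word over a fixed alphabet, with one letter for each moment.

Consider the language of inconsistent stars. For each $B$ and $S$, consider also the languages of stars with a marked moment at which $B$ is entailed for $c$, or $S$ for $(c,c_1)$. These finitely many languages are effectively regular by Lemma 8 and (M2). Indeed, a leaf fact affects $\beta_c$ only through the requirement $\ell\in\beta_c(\exists S)$, and its own rod and leaf violate no inclusion if $S$ is consistent.

It is decidable whether a regular language is $\mathcal L$-definable (Barrington et al., 1992; Straubing, 1994). So it suffices to show that all OMAQs are $\mathcal L$-rewritable iff all these languages are $\mathcal L$-definable.

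$(\Rightarrow)$ A star is first-order interpretable in its word, so the rewritings translate into definitions of the languages.

$(\Leftarrow)$ Given $\mathcal A$ and individuals $a,b$, let $\mathcal A[a,b]$ be the star that contains only the role facts between $a$ and $b$, copied to $(c,c_1)$. For a tuple $\bar b=b_1,\dots,b_k$, let $\mathcal A\langle a,\bar b\rangle$ be the star with

- the concept facts about $a$, copied to $c$;
- the role facts between $a$ and $b_i$, copied to $(c,c_i)$;
- the leaf facts for those $(S,\ell)$ such that some $\mathcal A[a,b]$ entails $S(c,c_1,\ell)$.

Both stars have the timeline $\mathsf{tem}(\mathcal A)$. By assumption, the letters of $\mathcal A\langle a,\bar b\rangle$ are $\mathcal L$-definable in $\mathfrak S_{\mathcal A}$ with parameters $a,\bar b$. Every model of $\mathcal O$ and $\mathcal A$ is a model of this star, with $c$ read as $a$, each $c_i$ as $b_i$, and the leaves as suitable individuals. So whatever the star entails about $c$ and $c_1$ is entailed by $\mathcal A$ about $a$ and $b_1$.

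Conversely, $\rho_{ab}=\rho_{cc_1}$ if $b_1=b$. By (P), we can also choose $\bar b$ so that, for every $S$, the sets $\rho_{ab_i}(S)$ cover $\bigcup_b\rho_{ab}(S)$ outside $\mathsf{tem}(\mathcal A)$. One neighbour suffices for each role and each of the $s+p$ nearest moments on either side. Inside $\mathsf{tem}(\mathcal A)$, this union is covered by the leaf facts. For this choice, $\beta_a\subseteq\beta_c$ componentwise.

By Lemma 8, $\mathcal A$ is inconsistent iff some $\mathcal A\langle a,\bar b\rangle$ is. Moreover, a consistent $\mathcal A$ entails an atom about $a$ or $(a,b)$ iff some $\mathcal A\langle a,\bar b\rangle$, with $b_1=b$ in the second case, entails its copy. All these conditions are expressible in $\mathcal L$. ∎

## 8. Conclusions

For Horn temporal *DL-Lite*, the data complexity bounds known for instance queries hold for all positive first-order queries. The target language changes only when unrooted queries detect periodic behaviour in the anonymous part of the canonical model. For atomic queries with Krom role inclusions, next-time operators keep answering in coNP, whereas boxes make it undecidable. This answers the questions of Artale et al. (2022) on rewriting two-sorted conjunctive queries and on Krom role inclusions. Two of their other questions are closely related, and we do not resolve them.

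**(succinctness)** We have not tried to keep the rewritings small, and the decomposition in Lemma 11 is expensive. How large must rewritings of positive queries be?

**(individual queries)** Theorem 17 concerns all queries over one ontology. Is rewritability decidable for a single two-dimensional OMQ with an instance query or a conjunctive query?
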